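# DISTRIBUTED VOTING WITH ENTANGLED AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents with private preferences in $[0,1]$ elect one of $K$ candidates by plurality, without communicating and with at most one vote each. We ask whether they can elect a better candidate by sharing an entangled quantum state, while the ballots and the count remain classical. The answer depends on $K$. With two candidates, entanglement lowers the optimal regret from $\Theta(\sqrt N)$ to $\Theta(N^{1/4})$, or to $\Theta(N^{1/3})$ if abstention is forbidden. With $3\le K\le N$ candidates, every entangled strategy has regret $\Omega(\sqrt{NK})$, so the classical linear voting scheme remains optimal up to a factor $O(\sqrt{\ln K})$. The lower bounds hold for all states and measurements, in any dimension.

**Mathematics Subject Classification.** 68W15, 81P45, 91B12.

## INTRODUCTION

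Auer and Cesa-Bianchi [1] studied an election in which agent $i$ knows only its own preferences $x_{i,1},\dots,x_{i,K}\in[0,1]$. The agents want the plurality winner to have a large total preference $G_j=\sum_i x_{i,j}$. In the Linear Voting Scheme (LVS), agent $i$ votes for $j$ with probability $x_{i,j}/K$ and otherwise abstains. Its regret, the expected shortfall of the winner from $\max_jG_j$, is at most $4\sqrt{NK\ln K}$. For $K\ge768$ and $N\ge K^3/64$, they also proved that independently randomizing agents with one vote each must incur regret $\Omega(\sqrt{NK})$.

The factor $\sqrt N$ is rounding noise. Each agent turns real numbers into a single ballot, and the errors accumulate. The model forbids communication, but agents who cannot communicate can still hold parts of an entangled state prepared before their preferences are known. Can they use it to make their rounding errors cancel?

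For two candidates they can. In Theorem 2.2 we analyze a scheme, SVS (Squeezed Voting Scheme), in which every agent measures a three-level system and casts the outcome as its ballot. Its regret is $O(N^{1/4})$, whereas shared randomness cannot improve on $\sqrt N$. A variant without abstentions has regret $O(N^{1/3})$. Theorem 3.1 shows that both bounds are optimal up to constants. Theorem 3.2 shows that the gain disappears when a third candidate enters: the bound $\Omega(\sqrt{NK})$ then holds for all entangled strategies. These results determine the order of the optimal regret for every fixed $K$.

Entanglement is known to help in computing sums of distributed numbers, see Grover [7] and Buhrman *et al.* [4]. Those protocols put the answer in a parity of the messages, which a plurality count does not compute. Our state is instead a spin-squeezed state in the spirit of Kitagawa and Ueda [9]. Such states have been proposed for estimating linear functions in sensor networks [5], where the way the inputs act on the state is fixed in advance.

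The closest work we know is on many-body Bell inequalities, initiated by Tura *et al.* [12]. Wagner *et al.* [13] measure squeezed qubits along several coplanar directions, as our variant without abstentions does, and show that the first two moments of the summed outcomes have no classical explanation. Müller-Rigat *et al.* [10, 11] treat more than two outcomes. These papers aim to certify nonlocality and do not bound a worst-case decision error. Entanglement has also been studied as an aid to coordination between two routers [6]. In the quantum voting model of Bao and Yunger Halpern [2], unlike ours, the ballots and the aggregation rule are themselves quantum.

## 1. NOTATION

Let $V_j$ be the number of votes for candidate $j$. A candidate with the most votes is elected, and ties go to the smallest index. (The upper bounds hold for any tie rule.) The *regret* of a strategy $\mathbf A$ is
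$$R=\sup_{x}\big(G_{\rm best}-\mathbb E[G_{\mathbf A}]\big),$$
where $G_{\rm best}=\max_jG_j$ and $G_{\mathbf A}$ is the total preference of the winner. In particular, for $g>0$,
$$G_j\ge g+\max_{l\ne j}G_l\quad\Longrightarrow\quad\mathbb P\{j\text{ is not elected}\}\le R/g. \tag{1}$$

An *entangled single-vote strategy* consists of a state $\rho$ on a tensor product of $N$ Hilbert spaces and, for each agent $i$ and preference vector $\mathbf x$, a projective measurement $\{\Pi_{i,j}(\mathbf x)\}_{j=0}^K$ on the $i$-th factor. Outcome $j\ge1$ is a vote for $j$, and outcome $0$ is an abstention. The ballots $(j_1,\dots,j_N)$ occur with probability $\operatorname{tr}\big[\rho\bigotimes_i\Pi_{i,j_i}(\mathbf x_i)\big]$. Since the dimensions are unrestricted, this covers general measurements and private or shared randomness. Every such strategy is *no-signalling*: the joint law of the ballots of a set of agents depends only on the preferences of those agents.

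We write $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. ANALYSIS OF THE SVS VOTING SCHEME

In this section $K=2$, $S=G_1-G_2$ and $T=V_1-V_2$. The scheme is specified by a number $\varepsilon>0$ and Hermitian matrices $A(m)$, $|m|\le\varepsilon$, with eigenvalues in $\{-1,0,1\}$. Let $u(\theta)$ be the first column of $e^{\mathrm i\theta A(0)}$. The agents share the normalization of
$$\Psi=\int_{-\varepsilon}^{\varepsilon}f(\theta)\,u(\theta)^{\otimes N}\,d\theta,\qquad f(\theta)=1-|\theta|/\varepsilon .$$
Agent $i$ measures $A(m_i)$, where $m_i=\varepsilon(x_{i,1}-x_{i,2})$. It votes for candidate 1 on outcome $1$, votes for candidate 2 on outcome $-1$, and abstains on outcome $0$.

We want $T$ to be close to $\sum_im_i=\varepsilon S$. The following lemma controls the error in terms of $B(m)=A(m)-A(0)-mI$.

**Lemma 2.1.** *Let $N^{-1/2}\le\varepsilon\le1/2$, and suppose that $\langle u(0),u(s)\rangle=1-\kappa(1-\cos s)$ with $1/3\le\kappa\le1$. If*
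$$\max_i\|B(m_i)u(\theta)\|\le\beta\qquad\text{and}\qquad\Big|\sum_i\langle u(\theta),B(m_i)u(\theta)\rangle\Big|\le\beta'$$
*for all $|\theta|\le\varepsilon$, then $\mathbb E[(T-\varepsilon S)^2]\le C(\varepsilon^{-2}+N\beta^2+\beta'^2)$.*

*Proof.* Put $\chi(s)=\langle u(0),u(s)\rangle$, so that $\langle u(\theta'),u(\theta)\rangle=\chi(\theta-\theta')$. We have $0<\chi(s)\le e^{-cs^2}$ for $|s|\le1$, and $\chi(s)^N\ge1/2$ for $|s|\le N^{-1/2}$. Hence $\|\Psi\|^2\ge c\varepsilon N^{-1/2}$, and
$$\iint_{[-\varepsilon,\varepsilon]^2}\big(1+N(\theta-\theta')^2\big)\chi(\theta-\theta')^{N-2}\,d\theta\,d\theta'\le C\|\Psi\|^2. \tag{2}$$

Let a subscript $i$ indicate that a matrix acts on the $i$-th factor. The quantity to be bounded is $\|\Phi\|^2/\|\Psi\|^2$, where $\Phi=\sum_i\big(A_i(0)+B_i(m_i)\big)\Psi$.

Write $B(m_i)u(\theta)=g_i(\theta)u(\theta)+w_i(\theta)$ with $w_i(\theta)\perp u(\theta)$. Let $W(\theta)$ be the sum over $i$ of the tensors obtained from $u(\theta)^{\otimes N}$ by replacing the $i$-th factor with $w_i(\theta)$. The operator $\sum_iA_i(0)$ acts on $u(\theta)^{\otimes N}$ as $-\mathrm i\,d/d\theta$. Integration by parts therefore gives
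$$\Phi=\int\Big(\mathrm if'(\theta)+f(\theta)\sum_ig_i(\theta)\Big)u(\theta)^{\otimes N}d\theta+\int f(\theta)W(\theta)\,d\theta .$$
By (2), the first integral has squared norm at most $C(\varepsilon^{-1}+\beta')^2\|\Psi\|^2$.

For the second, orthogonality and $\|u(\theta)-u(\theta')\|\le|\theta-\theta'|$ give $|\langle u(\theta'),w_i(\theta)\rangle|\le\beta|\theta-\theta'|$. Separating equal and distinct indices, we obtain
$$|\langle W(\theta'),W(\theta)\rangle|\le N\beta^2\big(1+N(\theta-\theta')^2\big)\chi(\theta-\theta')^{N-2}.$$
Another application of (2) completes the proof. $\square$

**Theorem 2.2.** *Let $K=2$ and let $N$ be sufficiently large. With suitable $3\times3$ matrices, SVS has regret at most $CN^{1/4}$. With suitable $2\times2$ matrices, no agent abstains and the regret is at most $CN^{1/3}$.*

*Proof.* If the worse candidate wins, then $|T/\varepsilon-S|\ge|S|$. By Markov's inequality,
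$$G_{\rm best}-\mathbb E[G_{\rm SVS}]\le\min\Big\{|S|,\ \frac{\mathbb E[(T/\varepsilon-S)^2]}{|S|}\Big\}. \tag{3}$$

For the first claim let $\varepsilon=N^{-1/8}$ and
$$A(m)=\begin{pmatrix}m&1/\sqrt3&d/\sqrt2\\1/\sqrt3&m+d&b\\d/\sqrt2&b&-2m-d\end{pmatrix},\qquad b=\sqrt{\tfrac23-3m^2-3md-\tfrac32d^2},$$
where $d=d(m)$ is to be chosen. We have $\operatorname{tr}A=0$, $\operatorname{tr}A^2=2$ and
$$\det A=-m(m+d)(2m+d)+\sqrt{2/3}\,bd-mb^2-\tfrac12(m+d)d^2+\tfrac13(2m+d).$$
The determinant equals $m^3$ when $d=0$, and its derivative in $d$ at $m=d=0$ is $1$. By the implicit function theorem, for small $m$ it vanishes at some $d(m)=O(|m|^3)$. With this choice the characteristic polynomial of $A(m)$ is $y^3-y$, as required.

Put $z=1-\cos\theta$. From $e^{\mathrm i\theta A(0)}=I+\mathrm i\sin\theta\,A(0)-zA(0)^2$ we get
$$u(\theta)=\begin{pmatrix}1-z/3\\ \mathrm i\sin\theta/\sqrt3\\-\sqrt2\,z/3\end{pmatrix},\qquad B(m)=\begin{pmatrix}0&0&d/\sqrt2\\0&d&b'\\d/\sqrt2&b'&-3m-d\end{pmatrix},$$
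where $b'=b-\sqrt{2/3}=O(m^2)$. Thus $\kappa=1/3$, and $\|B(m)u(\theta)\|\le C\varepsilon^3$ for $|m|,|\theta|\le\varepsilon$.

The corner entries were chosen so that the terms linear in $z$ cancel in the quadratic form:
$$\langle u(\theta),B(m)u(\theta)\rangle=-\tfrac23dz\big(1-\tfrac z3\big)+\tfrac13d(2z-z^2)-\tfrac29(3m+d)z^2=-\tfrac13(2m+d)z^2 .$$
We may therefore take $\beta=C\varepsilon^3$ and $\beta'=C(\varepsilon^5|S|+N\varepsilon^7)$. Lemma 2.1 yields
$$\mathbb E[(T/\varepsilon-S)^2]\le C\big(\varepsilon^{-4}+N\varepsilon^4+N^2\varepsilon^{12}+\varepsilon^8S^2\big)\le C\big(\sqrt N+S^2/N\big).$$
Since $|S|\le N$, the right-hand side of (3) is at most $CN^{1/4}$.

For the second claim let $\varepsilon=N^{-1/6}$ and
$$A(m)=\begin{pmatrix}m&\sqrt{1-m^2}\\\sqrt{1-m^2}&-m\end{pmatrix},$$
whose eigenvalues are $\pm1$. Now $u(\theta)=(\cos\theta,\ \mathrm i\sin\theta)^{\top}$, so $\kappa=1$. Moreover $\|B(m)u(\theta)\|\le C\varepsilon^2$ and $\langle u(\theta),B(m)u(\theta)\rangle=-2m\sin^2\theta$. Lemma 2.1 gives $\mathbb E[(T/\varepsilon-S)^2]\le C(N^{2/3}+N^{-2/3}S^2)$, and (3) gives the claim. $\square$

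The lower bound in [1] concerns large $K$ and independent randomization, so we record the classical benchmark for two candidates. It is attained by LVS.

**Proposition 2.3.** *For $K=2$ and $N$ sufficiently large, every single-vote strategy that uses only private and shared randomness has regret at least $c\sqrt N$.*

*Proof.* Draw the differences $x_{i,1}-x_{i,2}$ independently and uniformly from $\{\pm1,\pm1/3\}$, and fix all coins of the strategy. For each agent choose two of the four values that produce the same ballot. Condition on the set $J$ of agents whose value lies in their chosen pair, and on the values of all other agents.

This determines the winner. It leaves $S=S_0+\sum_{i\in J}\pm s_i$, with independent fair signs and $1/3\le s_i\le1$. Since $\mathbb E[S_0^2]\le N$ and $|J|$ is binomial with mean $N/2$, with probability at least $1/2$ we have $|S_0|\le2\sqrt N$ and $|J|\ge N/4$. In that case, by the central limit theorem for bounded summands, each of the events $S\ge\sqrt N$ and $S\le-\sqrt N$ has conditional probability at least $c$. On one of them the winner falls short by at least $\sqrt N$. $\square$

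## 3. OPTIMALITY OF SVS AND LVS

**Theorem 3.1.** *There are constants $c>0$ and $N_0$ such that, for $K=2$ and $N\ge N_0$, every entangled single-vote strategy has regret at least $cN^{1/4}$. If no agent ever abstains, the regret is at least $cN^{1/3}$.*

**Theorem 3.2.** *There are constants $c>0$ and $N_0$ such that, for $K\ge3$ and $N\ge\max\{K,N_0\}$, every entangled single-vote strategy has regret at least $c\sqrt{NK}$.*

The proofs have a common plan. Using no-signalling, we show that small regret forces the tally to be concentrated and the mean ballot to be nearly linear in the preferences. Using quantum mechanics, we then show that the central moments of a ballot can hardly depend on the preferences. A change of preferences must thus nearly translate the law of a ballot, and laws on $\{-1,0,1\}$ leave little room for this.

We argue along a sequence of strategies with $N\to\infty$ and $2\le K\le N$, where $K$ may vary. Put $\eta=(NK)^{-1/2}$, so that $1/N\le\eta\le1/K$. In Sections 3.1 and 3.2 we assume that there are positive integers $r$ with
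$$R+1=o(r),\qquad r\eta=o(1). \tag{4}$$
We also fix positive integers $r'$ with $R+1=o(r')$ and $r'=o(r)$. All statements are meant for sufficiently large $N$.

### 3.1. CONSEQUENCES OF NO-SIGNALLING

We may assume that all agents use the same measurements and that $\rho$ is permutation invariant. Indeed, give each agent the direct sum of the $N$ original spaces, with the direct sum of the measurements, and distribute the $N$ original systems by a uniformly random permutation. This does not increase the regret.

Let $k=\min\{K,3\}$ and let $e_j$ be the $j$-th unit vector of $\mathbb R^K$. A *type* is one of the at most 13 vectors $v=\ell e_j$ with $j\le k$ and $\ell\in\{0,\pm1,\pm2\}$. An agent of type $v$ has preference $1/2+v_j/4$ for candidate $j$.

Let $n=\lfloor N/100\rfloor$, and reserve a *sample* consisting of $n$ agents of each type. The other agents are *free*. An assignment $\mathbf v$ of types to the free agents is *regular* if every type occurs at least $n$ times. We use the following regular assignments, in which $L$ is a list of at most three nonzero types and $j\le k$.

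- In $\mathbf v^0$, each nonzero type occurs $3n$ times and the remaining free agents have type $0$. All candidates then have total preference $N/2$.
- $\mathbf v(L)$ is obtained from $\mathbf v^0$ by switching, for each entry $v$ of $L$, $r$ agents from type $0$ to type $v$.
- $\mathbf v(L,j)$ is obtained from $\mathbf v(L)$ by switching $r'$ further agents from type $0$ to type $e_j$.

We say that $j$ *leads in* $L$ if $G_j=G_{\rm best}$ under $\mathbf v(L)$.

The first lemma removes strong positive correlations by conditioning on the sample. This device is familiar from de Finetti theorems, see for example [3].

**Lemma 3.3.** *There is an outcome of the sample's ballots, of positive probability, conditionally on which the following hold. Here $p_j(v)$ is the conditional probability that a free agent of type $v$ votes for $j\le k$.*

*(a) If $j$ leads in $L$, then $j$ is elected under $\mathbf v(L,j)$ with probability $1-o(1)$.*

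*(b) We have $p_j(v)\le C/K$. If $F$ is the fraction voting for $j$ among any $m$ free agents of type $v$, then $\mathbb E[(F-p_j(v))^2]\le C/(Km)$.*

*Proof.* The law of the outcome $\omega$ of the sample does not depend on the preferences of the free agents. By (1), each of the boundedly many failures in (a) has unconditional probability at most $4R/r'=o(1)$. By Markov's inequality, (a) holds for a set of $\omega$ of probability $1-o(1)$.

Let $X=X_{j,v}$ count the votes for $j$ among the sample agents of type $v$. To bound $X$, give the free agents independent uniform preference vectors from $\{0,1\}^K$. Some candidate $l$ then has $\mathbb E[V_l]\le N/K$. Now set $x_{i,l}=1$ for every free agent. This at most doubles the probability of each preference vector of each agent, so by no-signalling $\mathbb E[V_l]\le2N/K$.

The sample gives all candidates the same total. By Hoeffding's inequality and $K\le N$, with probability $1-o(1)$ the total $G_l$ exceeds every other total by $N/4$. Since $R=o(N)$, candidate $l$ is elected with probability $1-o(1)$, and then $X_{j,v}\le V_l$ for all $j,v$. Hence, with probability at least $0.9-o(1)$, all the $X_{j,v}$ are at most $20N/K$.

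Next let $Y$ count the votes for $j$ among $n$ free agents of type $v$. Given $M=X+Y$, exchangeability makes $X$ hypergeometric with mean $M/2$. Its variance gives $\mathbb E[(X-Y)^2\mid M]\le M$. Hoeffding's bound for sampling without replacement [8] gives $\mathbb P\{X<M/4\mid M\}\le e^{-M/8}$. Therefore
$$\mathbb E\Big[\frac{(X-Y)^2}{X+1}\Big]\le4+\max_MM^2e^{-M/8}\le C .$$
So, with probability at least $0.9$, we have $\mathbb E[(X-Y)^2\mid\omega]\le C(X+1)$ for all $j,v$.

Fix an $\omega$ with all three properties. The conditional mean and variance of $Y$ are then at most $CN/K$. Thus $p_j(v)\le C/K$, and the indicators that two free agents of type $v$ vote for $j$ have covariance at most $C/(KN)$. Expanding the variance of $F$ proves (b). $\square$

From now on we condition on this outcome. The free agents again share a permutation invariant quantum state. Let
$$\gamma=\max_{j\le k}\max_v|p_j(v)-p_j(0)| .$$

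Fix candidates $a<b\le k$, and let $T(\mathbf v)$ denote $V_a-V_b$ under $\mathbf v$. Let $\alpha_v$ be a random variable, independent of the election, that equals $1$ with probability $p_a(v)$, equals $-1$ with probability $p_b(v)$, and equals $0$ otherwise. Put $\mu_v=\mathbb E[\alpha_v]$, $\tilde\alpha_v=\alpha_v-\mu_v$ and
$$\Delta_\ell=\max_v\big|\mathbb E[\tilde\alpha_v^\ell]-\mathbb E[\tilde\alpha_0^\ell]\big|,\qquad D(t)=\max_v\big|\mathbb E[e^{\mathrm it\tilde\alpha_v}]-\mathbb E[e^{\mathrm it\tilde\alpha_0}]\big| .$$
We have $\Delta_0=\Delta_1=0$ and $\Delta_\ell\le C4^\ell\gamma$. The exponential series then gives, for $0\le t\le1$,
$$D(t)\le C\gamma t^2\qquad\text{and}\qquad D(t)\le\Delta_2t^2+\Delta_3t^3+C\gamma t^4. \tag{5}$$
Finally, let $\mu(\mathbf v)$ be the sum of $\mu_v$ over the types $v$ of all free agents, counted with multiplicity, and let $\phi_{\mathbf v}(t)=\mathbb E[e^{\mathrm it(T(\mathbf v)-\mu(\mathbf v))}]$.

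**Lemma 3.4.** *Let $\mathbf v,\mathbf w$ be regular assignments whose vectors of type counts are at $\ell_1$-distance at most $d$. If $|f|\le1$ and $f$ is $(1/s)$-Lipschitz, then*
$$\big|\mathbb E[f(T(\mathbf v)-\alpha_0)]-\mathbb E[f(T(\mathbf w)-\alpha_0)]\big|\le Cd(\eta+\gamma/s). \tag{6}$$
*Moreover, for $0\le t\le1$,*
$$|\phi_{\mathbf v}(t)-\phi_{\mathbf w}(t)|\le Cd(\eta+D(t)). \tag{7}$$

*Proof.* The law of $T$ depends only on the type counts. We can pass from one vector of counts to the other in at most $d$ steps, first switching agents to type $0$ and then switching agents away from it. All intermediate assignments are regular. So it suffices to treat assignments that differ in one agent $i$, who has type $v$ in $\mathbf v$ and type $0$ in $\mathbf w$.

Let $Z_i\in\{-1,0,1\}$ be the contribution of agent $i$ to $T$. Under $\mathbf v$, let $F_z$ be the fraction of free agents of type $v$ who contribute $z$. For any complex function $g$ with $|g|\le1$, exchangeability and Lemma 3.3(b) give
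$$\mathbb E[g(T(\mathbf v)-Z_i)]=\mathbb E\Big[\sum_zF_z\,g(T(\mathbf v)-z)\Big]=\mathbb E[g(T(\mathbf v)-\alpha_v)]+O(\eta).$$
The same holds for $\mathbf w$ with $\alpha_0$. By no-signalling, $T-Z_i$ has the same law under both assignments. Hence
$$\mathbb E[g(T(\mathbf v)-\alpha_v)]=\mathbb E[g(T(\mathbf w)-\alpha_0)]+O(\eta).$$

For $g=f$, replacing $\alpha_v$ with $\alpha_0$ costs $O(\gamma/s)$, which proves (6). For $g(y)=e^{\mathrm ity}$ we get
$$\phi_{\mathbf v}(t)\,\mathbb E[e^{-\mathrm it\tilde\alpha_v}]=\phi_{\mathbf w}(t)\,\mathbb E[e^{-\mathrm it\tilde\alpha_0}]+O(\eta).$$
Since $|\mathbb E[e^{-\mathrm it\tilde\alpha_0}]|\ge1-t^2/2\ge1/2$, this proves (7). $\square$

**Lemma 3.5.** *We have $r\gamma\to\infty$, and $T(\mathbf v^0)/(r\gamma)\to0$ in probability. Furthermore, with $\lambda=\mu_{e_a}-\mu_0$, every type $v$ satisfies*
$$\mu_v-\mu_0=\lambda(v_a-v_b)+o(\gamma). \tag{8}$$

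*Proof.* Let $L$ be a list in which both $a$ and $b$ lead, for instance the empty list. Put $T^+=T(\mathbf v(L,a))$ and $T^-=T(\mathbf v(L,b))$. By Lemma 3.3(a), each of the events $T^+\ge0$ and $T^-\le-1$ has probability $1-o(1)$. For $f_s(y)=\max\{-1,\min\{1,y/s\}\}$, inequality (6) gives
$$\mathbb E[f_s(T^+-\alpha_0)]-\mathbb E[f_s(T^--\alpha_0)]\le o(1)+Cr'\gamma/s .$$
For $s=2$ the left-hand side is at least $\mathbb E[f_2(-\alpha_0)-f_2(-1-\alpha_0)]-o(1)=1/2-o(1)$. Thus $r'\gamma\ge c$, and $r\gamma\to\infty$.

Now take $s=r\gamma$. The right-hand side is $o(1)$, and dropping $\alpha_0$ changes the left-hand side by $o(1)$. In view of the signs of $T^\pm$, this gives $\mathbb E|f_s(T^+)|\to0$. Applying (6) to $|f_s|$, we conclude that $T(\mathbf v(L))/(r\gamma)\to0$ in probability.

Let $M=\sum_{v\in L}(\mu_v-\mu_0)$. Then $|M|\le6\gamma$ and $\mu(\mathbf v(L))=\mu(\mathbf v^0)+rM$. At $t=1/(4r\gamma)$, the characteristic functions of both $T(\mathbf v(L))$ and $T(\mathbf v^0)$ tend to $1$. By (7) and (5),
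$$|e^{-\mathrm iM/(4\gamma)}-1|\le o(1)+Cr(\eta+\gamma t^2)=o(1).$$
Hence $M=o(\gamma)$. We obtain (8) by applying this to the lists $(v,-v)$, $(2e_j,-e_j,-e_j)$ and $(e_a,e_b)$, and to $(-e_j)$ for $j\notin\{a,b\}$. $\square$

### 3.2. A BOUND ON THE CENTRAL MOMENTS OF A BALLOT

For the rest of Section 3, let $t$ be the largest number in $[0,1/(r\gamma)]$ with $D(t)\le\eta$. Then $t>0$ and $t\to0$, and by continuity
$$t=1/(r\gamma)\qquad\text{or}\qquad D(t)=\eta. \tag{9}$$
The next lemma is the only step that needs more than no-signalling.

**Lemma 3.6.** *For $2\le\ell\le5$ we have $\Delta_\ell\le C\eta\,t^{-\lceil\ell/2\rceil}$.*

*Proof.* We construct a vector on which the centered ballot operators of all types act in almost the same way, and in which the ballots have almost their original laws.

**Step 1: random types.** Let $\mathcal I$ consist of $\lfloor\delta n\rfloor$ free agents of each type under $\mathbf v^0$, where $0<\delta<1$. Redraw their types independently and uniformly. The resulting assignment $\mathbf w$ is regular, and its type counts are at expected distance at most $C\sqrt{\delta n}$ from those of $\mathbf v^0$. By (7),
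$$|\mathbb E[\phi_{\mathbf w}(t)]-\phi_{\mathbf v^0}(t)|\le C\sqrt\delta,$$
with $C$ independent of $\delta$. Lemma 3.5 gives $|\phi_{\mathbf v^0}(t)|\to1$. We fix an absolute constant $\delta$ so small that $|\mathbb E[\phi_{\mathbf w}(t)]|\ge0.995$.

Let $\psi$ purify the state of the free agents. Define
$$Y_i(v)=\Pi_{i,a}(v)-\Pi_{i,b}(v)-\mu_vI,\qquad U_i(v)=e^{\mathrm itY_i(v)} .$$
Let $\bar U_i$ be the average of $U_i(v)$ over the types, and let $\bar U=\prod_{i\in\mathcal I}\bar U_i$. Then $|\mathbb E[\phi_{\mathbf w}(t)]|=\langle\psi,W\bar U\psi\rangle$ for a unitary $W$ that acts outside $\mathcal I$ and includes a scalar phase. As $W\bar U$ is a contraction, $\|W\bar U\psi-\psi\|\le0.1$, and so $\|(W\bar U)^5\psi-\psi\|\le1/2$. Since $W$ commutes with $\bar U$, we get $\|\bar U^5\psi\|\ge1/2$.

**Step 2: the new vector.** Let $h_i=I-(\bar U_i^5)^*\bar U_i^5$ and $H=\sum_{i\in\mathcal I}h_i$. The $h_i$ act on different factors and satisfy $0\le h_i\le I$. Therefore
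$$\zeta^2:=\langle\psi,e^{-H}\psi\rangle\ge\Big\langle\psi,\prod_{i\in\mathcal I}(I-h_i)\psi\Big\rangle=\|\bar U^5\psi\|^2\ge\tfrac14 .$$
Define the unit vector $\xi=\zeta^{-1}e^{-H/2}\psi$, and put $\varepsilon_i=\langle\xi,h_i\xi\rangle^{1/2}$. Then
$$\sum_{i\in\mathcal I}\varepsilon_i^2=\zeta^{-2}\langle\psi,He^{-H}\psi\rangle\le2. \tag{10}$$

**Step 3: comparing types.** Apply to $\xi$ a product of five unitaries $U_i(v)$, with independent uniform types. The result is a random unit vector with mean $\bar U_i^5\xi$. Its mean squared distance from its mean is $1-\|\bar U_i^5\xi\|^2=\varepsilon_i^2$. Each choice of types has probability at least $13^{-5}$, so any two of its values are within $C\varepsilon_i$. Comparing $U_i(0)^{5-s}U_i(v)^s\xi$ with $U_i(0)^5\xi$ gives
$$\|(U_i(v)^s-U_i(0)^s)\xi\|\le C\varepsilon_i\qquad(0\le s\le5).$$

Together, $U_i(v)$ and $U_i(0)$ have at most six eigenvalues, all in the disc $|z-1|\le1/4$. For $\ell\le3$, let $Q$ be the polynomial of least degree that interpolates $(\log z)^\ell$ at these points. Its divided differences have the form
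$$\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}\frac{(\log z)^\ell}{\prod_s(z-z_s)}\,dz,$$
where the product runs over some of the eigenvalues. They are bounded by an absolute constant. Hence $Q$ has degree at most 5 and bounded coefficients. Since $Q(U_i(v))=(\mathrm itY_i(v))^\ell$, and likewise for type $0$,
$$\|(Y_i(v)^\ell-Y_i(0)^\ell)\xi\|\le C\varepsilon_it^{-\ell}\qquad(1\le\ell\le3). \tag{11}$$

**Step 4: the laws of the ballots in $\xi$.** Fix a type $v$ and $j\in\{a,b\}$. Write $\Pi_i=\Pi_{i,j}(v)$, let $\bar\Pi$ be the average of the $\Pi_i$ over $\mathcal I$, and put $p=p_j(v)$ and $p'=\langle\xi,\bar\Pi\xi\rangle$. Lemma 3.3(b) says that $\|\bar\Pi\psi-p\psi\|\le C\eta$. As $\Pi_i$ commutes with $h_{i'}$ for $i'\ne i$,
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\langle e^{-h_i/2}\xi,\Pi_ie^{h_i/2}\xi\rangle=\zeta^{-1}\langle e^{-H/2}\xi,\bar\Pi\psi\rangle=p+O(\eta).$$
Also $\|e^{\pm h_i/2}\xi-\xi\|\le\|h_i\xi\|\le\varepsilon_i$. So the $i$-th summand differs from $\|\Pi_i\xi\|^2$ by at most $2\varepsilon_i\|\Pi_i\xi\|+\varepsilon_i^2$. By (10) and the Cauchy–Schwarz inequality,
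$$|p'-p|\le C\big(\eta+\sqrt{p'/N}\big).$$
Since $p\le C/K$ and $1/N\le\eta\le1/K$, this implies first $p'\le C/K$ and then $|p'-p|\le C\eta$. Consequently, for $\ell\le6$,
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\langle\xi,Y_i(v)^\ell\xi\rangle=\mathbb E[\tilde\alpha_v^\ell]+O(\eta). \tag{12}$$
In particular, for $1\le\ell\le3$ the average of $\|Y_i(v)^\ell\xi\|^2$ over $\mathcal I$ is at most $C/K$.

**Step 5: conclusion.** Let $2\le\ell\le5$, $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$. Writing $\langle\xi,Y^\ell\xi\rangle=\langle Y^{\ell_1}\xi,Y^{\ell_2}\xi\rangle$ and using (11), we find
$$\big|\langle\xi,(Y_i(v)^\ell-Y_i(0)^\ell)\xi\rangle\big|\le C\varepsilon_it^{-\ell_1}\big(\|Y_i(v)^{\ell_2}\xi\|+\|Y_i(0)^{\ell_1}\xi\|\big).$$
By (10), Step 4 and the Cauchy–Schwarz inequality, the average of the right-hand side over $\mathcal I$ is at most $Ct^{-\ell_1}(NK)^{-1/2}$. The lemma now follows from (12). $\square$

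**Corollary 3.7.** *For every type $v$, $\operatorname{VAR}[\alpha_v]=\operatorname{VAR}[\alpha_0]+o(\gamma)$.*

*Proof.* We have $\Delta_2\le C\eta/t$. In the first case of (9) this is $Cr\eta\gamma=o(\gamma)$. In the second case (5) gives $\eta\le C\gamma t^2$, so that $\Delta_2\le C\gamma t=o(\gamma)$. $\square$

We will use the corollary together with the identities
$$\mu_v=p_a(v)-p_b(v),\qquad\operatorname{VAR}[\alpha_v]=p_a(v)+p_b(v)-\mu_v^2. \tag{13}$$

### 3.3. A LOWER BOUND FOR TWO CANDIDATES

*Proof of Theorem 3.1.* If the first claim fails, there is a sequence of strategies satisfying (4) with $r=o(N^{1/4})$. If the second fails, there is such a sequence without abstentions and with $r=o(N^{1/3})$. In either case take $(a,b)=(1,2)$. By (8), (13) and Corollary 3.7, we have $\gamma\le C|\lambda|+o(\gamma)$. Hence $|\lambda|\ge c\gamma$.

Let $q$ be a fixed polynomial of degree at most 3 that vanishes on the possible ballot values. Let $h$ be a fixed polynomial with $d=\deg h+\deg q\le5$, and put
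$$P(m)=\mathbb E[h(\alpha_0)\,q(\alpha_0+m)].$$
Then $P(\mu_v-\mu_0)=\mathbb E[h(\tilde\alpha_0+\mu_0)\,q(\tilde\alpha_0+\mu_v)]$. Replacing $\tilde\alpha_0$ with $\tilde\alpha_v$ makes this expectation zero, because $q(\alpha_v)=0$. Lemma 3.6 therefore gives
$$|P(\mu_v-\mu_0)|\le C\eta\,t^{-\lceil d/2\rceil}.$$
By (8), the five numbers $(\mu_{\ell e_1}-\mu_0)/\lambda$ tend to $-2,-1,0,1,2$. Lagrange interpolation at these points bounds the coefficients of $y\mapsto P(\lambda y)$. For the derivatives $q^{(s)}$ with $s=1,2$, we obtain
$$\gamma^s\,\big|\mathbb E[h(\alpha_0)\,q^{(s)}(\alpha_0)]\big|\le C\eta\,t^{-\lceil d/2\rceil}. \tag{14}$$

We first identify $t$. Take $q=y^3-y$, $h=3y^2-1$ and $s=1$. Since $(3\alpha_0^2-1)^2\ge1$, inequality (14) gives $\gamma\le C\eta t^{-3}$. By (5) and Lemma 3.6,
$$D(t)\le\Delta_2t^2+\Delta_3t^3+C\gamma t^4\le C\eta t<\eta .$$
Hence $t=1/(r\gamma)$ by (9).

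Keep the same $q$, and apply (14) with $(h,s)=(1,1)$ and with $(h,s)=(y,2)$. As $\gamma\le1$,
$$\gamma^2\le\gamma\,\big|3\mathbb E[\alpha_0^2]-1\big|+3\gamma^2\,\mathbb E[\alpha_0^2]\le C\eta t^{-2}=C\eta r^2\gamma^2 .$$
Thus $r\ge cN^{1/4}$, which is a contradiction in the first case.

Without abstentions we may also take $q=y^2-1$. Then $(h,s)=(1,2)$ gives $\gamma^2\le C\eta t^{-1}$, and $(h,s)=(y,1)$ gives $\gamma\le C\eta t^{-2}$. Multiplying these, we get $\gamma^3\le C\eta^2r^3\gamma^3$. Thus $r\ge cN^{1/3}$, which is a contradiction in the second case. $\square$

### 3.4. A LOWER BOUND FOR THREE OR MORE CANDIDATES

*Proof of Theorem 3.2.* If the theorem fails, there is a sequence of strategies with $3\le K\le N$ satisfying (4). Lemma 3.5 and Corollary 3.7 apply to each of the three pairs $a<b\le3$, with the same conditioning and the same $\gamma$.

Let $\{a,b,j\}=\{1,2,3\}$ and $v=\ell e_j$. For the pair $(a,b)$, both the mean and the variance of $\alpha_v$ are within $o(\gamma)$ of those of $\alpha_0$. By (13), it follows that
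$$p_l(\ell e_j)=p_l(0)+o(\gamma)\qquad\text{for all distinct }l,j\le3 .$$
Substituting this in (8) shows that $p_a(\ell e_a)-p_a(0)$ and $p_b(\ell e_b)-p_b(0)$ both equal $\ell\lambda+o(\gamma)$, where $\lambda$ belongs to the pair $(a,b)$. The three values of $\lambda$ therefore agree up to $o(\gamma)$, and
$$p_j(v)=p_j(0)+\lambda v_j+o(\gamma)\qquad\text{for all }j\le3\text{ and all types }v .$$
In particular $\gamma=(2+o(1))|\lambda|$.

For the pair $(1,2)$, the identities (13) now give
$$\begin{aligned}\operatorname{VAR}[\alpha_{e_1}]-\operatorname{VAR}[\alpha_{-e_1}]&=2\lambda-4\lambda\mu_0+o(\gamma),\\ \operatorname{VAR}[\alpha_{e_2}]-\operatorname{VAR}[\alpha_{-e_2}]&=2\lambda+4\lambda\mu_0+o(\gamma).\end{aligned}$$
Both left-hand sides are $o(\gamma)$ by Corollary 3.7. Adding the two lines gives $\lambda=o(\gamma)$. This is impossible, since $\gamma=(2+o(1))|\lambda|$ and $\gamma>0$ by Lemma 3.5. $\square$

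## 4. CONCLUSIONS

Entanglement improves single-vote plurality elections polynomially in $N$ exactly when there are two candidates. The optimal regret is then $\Theta(N^{1/4})$, and the right to abstain accounts for the difference between this rate and $\Theta(N^{1/3})$. For every fixed $K\ge3$ the optimal regret is $\Theta(\sqrt N)$, which LVS attains with private coins.

Two questions remain. When $K$ grows, our lower bound is a factor $\sqrt{\ln K}$ below the guarantee of LVS, and we do not know whether entanglement can save this factor. Also, the proof of Theorem 3.2 uses the variance formula in (13), which fails when an agent may vote for several candidates. We have not determined the optimal entangled regret for such ballots with $K\ge3$.
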